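# Emergence of Criticality in the Homophily Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Weng, Yang and Wang (2025), banks facing fire sales sort into a hierarchy of tiers. This paper asks how much of the hierarchy changes when one bank enters. We use their single-industry clearing system with fixed market liquidity and a moderate shock. The population is Poisson with mean $n$, leverage ratios have a smooth positive density, and sizes are independent of leverage and bounded away from zero and infinity. In every such market, the banks displaced by an entrant form in the limit an exactly critical branching process. We find the asymptotic probability that at least $k$ tiers are split, from slowly growing $k$ up to $k$ of order $\sqrt n$. It is given by a theta series of Kingman's coalescent. One entrant regroups a positive fraction of all banks with probability of order $n^{-1/2}$, and among banks of equal size it splits $(\frac12+o(1))\ln n$ tiers on average. We also show that $n^{-1/2}$ is the threshold for a change in the shock to regroup the market, and that a fixed range of moderate shocks contains on average order $n\ln n$ transitions.

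## 1 Introduction

**Motivation** Weng, Yang and Wang (2025), henceforth WYW, study banks that must restore a regulatory leverage ratio after a shock and that choose with whom to clear. The weakest banks form a maximal bail-in cluster and the strongest form a maximal bailout cluster. The remaining banks are then decomposed in the same way. The outcome is a hierarchy of tiers, each of which clears on its own.

The tiers clear separately, but their memberships are linked. WYW show that an entrant who leaves a bail-in cluster intact benefits all its members (their Proposition 5.2). They also observe that a large enough change in one bank splits its cluster and restarts the sorting (the discussion of their Theorem 4.2). The expelled banks then enter the next tier, where they may expel others.

We ask how far this goes. Does the disturbance die out after a few tiers, or can one bank regroup the whole market? How does the answer depend on liquidity, regulation and the distribution of banks? How precisely must the shock be known in order to predict who clusters with whom?

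**Results** We study the single-industry hierarchy in a large Poisson market that satisfies Assumption 2.1. Our first result is that the hierarchy is always critical: in the limit, each displaced bank displaces exactly one more on average. No parameter has to be tuned.

Our main result, Theorem 4.1, follows the cascade from this branching regime to the scale of the market. Let $\Gamma$ be the number of tiers split by an entrant whose position within its tier is random. As long as $k\to\infty$ and the $k$-th tier stays away from the regulatory threshold,

$$P(\Gamma\ge k)\sim p_n\,\Theta(\tau_k),\qquad \Theta(\tau)=2\sum_{j\ge1}(4j-1)e^{-j(2j-1)\tau}.$$

Here $p_n$ is half the entrant's share of the assets of its tier, and is of order $n^{-1/2}$. The number $\tau_k$ is an explicit distance from the entrant to the $k$-th tier. When all banks have the same size, the formula gives $P(\Gamma\ge k)\sim 1/k$ for $1\ll k\ll\sqrt n$, and $E\Gamma\sim\frac12\ln n$. Neither expression contains a parameter of the model.

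We then vary the shock, under the same assumption. A change much smaller than $n^{-1/2}$ separates a vanishing share of tier-mates. A change that is much larger, but still tends to zero, separates one third of them (Theorem 5.1). As the shock moves through a fixed range, each side of the hierarchy changes on average $(\frac12+o(1))\ln n$ times per bank that crosses the regulatory threshold (Theorem 5.2).

**Related Literature** The model and the decomposition are due to WYW. Their comparative statics locate the threshold at which one cluster gains or loses a member. To our knowledge, propagation through the rest of the hierarchy has not been studied. The repeated removal of a best cluster goes back to Farrell and Scotchmer (1988), and a similar recursion generates the classes of McNamara and Collins (1990) and Burdett and Coles (1997). Blum, Roth and Rothblum (1997) study the related vacancy chains in matching markets.

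The closest results on cascades are those of Nirei (2006) and Nirei and Scheinkman (2024), who derive limit laws for avalanches among agents that follow threshold rules. There the reproduction number depends on the model, and Nirei and Scheinkman find it close to one by calibration. Bak, Chen, Scheinkman and Woodford (1993) obtain self-organized criticality in a production network. Rifaki (2026) studies cascades in the lattice Schelling model, where the branching ratio depends on tolerance. Part 1 of Theorem 4.1 is a limit law of Nirei's kind. The other parts concern events whose probability vanishes in that limit, including the range in which the branching approximation fails.

Our proof compares two sequences of boundaries that run through the same random data, as in the Kruskal count. In the models of that count solved by Lagarias, Rains and Vanderbei (2001), the merging time has an exponential tail. The covariance that appears in our proof is, up to a common rotation, that of the Brownian flow on the circle which Bertoin and Le Gall (2005) relate to the coalescent of Kingman (1982). We also use the perturbed test functions of Papanicolaou, Stroock and Varadhan (1977), and the classical duality between that coalescent and the Wright–Fisher diffusion (Tavaré, 1984).

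Section 2 sets up the model and Section 3 gives its deterministic properties. Section 4 characterizes the cascade caused by an entrant. Section 5 treats changes in the shock, and Section 6 concludes. All proofs are in the appendices.

## 2 Model

**Agents** Bank $i$ has assets $A_i>0$ and a leverage ratio (equity over assets) $\theta^i\in(\theta_-,\theta_+)$. The regulatory ratio is $\bar\theta\in(0,1)$. After a shock $\varepsilon\in(0,1)$, the bank must shed the value $A_iL^i$, where

$$L^i=\frac{\bar\theta-\theta^i+(1-\bar\theta)\varepsilon}{\bar\theta}.$$

Banks with $L^i>0$ form the *bail-in side*, and banks with $L^i<0$ form the *bailout side*.

### 2.1 Clearing Process and Hierarchy

The trades in a cluster $S$ solve

$$A_iL^i=x^i+\Big(1-e^{-\beta\sum_{j\in S}x^j}\Big)A_i,\qquad i\in S, \tag{2.1}$$

where $\beta>0$ measures illiquidity. A positive $x^i$ is a sale and a negative $x^i$ is credit creation. This is the single-industry system on which WYW build their decomposition (their Appendix C).

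**Definition 2.1.** *Hierarchy* (after WYW, Definition 4.3 and Theorem 4.1).

Given a set of banks on the bail-in side, its *maximal bail-in cluster* is the subset $S$ with two properties. Every member has $x^i\ge0$. Any single other bank $j$ of the set, if added to $S$, has $x^j<0$, while the members keep their signs. On the bailout side, the *maximal bailout cluster* is defined by exchanging the two sign conditions.

The first *tier* of a side is its maximal cluster. The second tier is the maximal cluster of the banks that remain, and so on. The *hierarchy* is the resulting partition.

WYW identify this repeated decomposition with the outcome of their perfection dynamics under the switch $p^s=1$. We use only the definition. The two sides are decomposed separately, so we fix one of them. All results apply to either.

### 2.2 Random Market

Define the *depth* of bank $i$ as $u_i=(\theta^i-\theta_-)/\bar\theta$ when studying the bail-in side, and as $u_i=(\theta_+-\theta^i)/\bar\theta$ when studying the bailout side. Depths lie in $(0,\bar u)$, where $\bar u=(\theta_+-\theta_-)/\bar\theta$.

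There is a number $b$ such that the side consists of the banks with $u_i<b$, and on it $|L^i|=b-u_i$. The shock leaves depths unchanged. It moves $b$ at rate $(1-\bar\theta)/\bar\theta$, upward on the bail-in side and downward on the bailout side.

**Assumption 2.1.** The pairs $(u_i,A_i)$ form a Poisson process with intensity $nf(u)\,du\,\nu(dA)$. The probability density $f$ is $C^\infty$ and strictly positive on $[0,\bar u]$. The probability measure $\nu$ has compact support in $(0,\infty)$. The shock is *moderate*: $0<b<\bar u$, and $b<1$ on the bail-in side. All primitives other than $n$, including $\beta$, stay fixed as $n\to\infty$.

We write $\mu_j=\int A^j\,\nu(dA)$.

## 3 Properties of the Hierarchy

The two lemmas of this section hold for any finite population under a moderate shock.

### 3.1 Tier Boundaries

Let $M=\sum_iA_i\delta_{u_i}$ be the distribution of assets over depth. Put

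$$Q(r,t)=\int_{(r,t]}(t-u)\,M(du),\qquad G(t)=\begin{cases}-\beta^{-1}\ln(1-b+t)&\text{on the bail-in side,}\\ \beta^{-1}\ln(1+b-t)&\text{on the bailout side.}\end{cases}$$

On $[0,b]$ the function $G$ is smooth, with $G'<0$ and $G(b)=0$. For $r\le b$, let $F(r)$ be the unique $t\in[r,b]$ with $Q(r,t)=G(t)$.

**Lemma 3.1.** *Recursion.* Let $T_0=0$ and $T_{k+1}=F(T_k)$. For each $k\ge1$ with $T_k<b$, tier $k$ consists of the banks with depth in $(T_{k-1},T_k]$, and its members trade $|x^i|=A_i(T_k-u_i)$. There are no other tiers.

On the bailout side, Definition 2.1 assigns a bank lying exactly on a boundary to the next tier. We use the convention of Lemma 3.1 on both sides. Such ties have probability zero at a given shock, and the convention does not affect the shocks at which the hierarchy changes.

### 3.2 Entry

Let a bank of size $a$ enter at depth $\tilde s\in(0,b)$. We now count tiers from the entrant. Let $V_0<\tilde s\le V_1\le V_2\le\cdots$ be consecutive old boundaries, and let $U_1\le U_2\le\cdots$ be the new boundaries after $V_0$. The symbols $M$, $Q$ and $F$ continue to refer to the incumbents.

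**Lemma 3.2.** *Interlacing.*

(a) The boundaries up to $V_0$ do not change. For $k\ge1$ we have $U_{k+1}=F(U_k)$ and $V_{k-1}\le U_k\le V_k$. Thus the incumbents in $(V_{k-1},U_k]$ *stay* in tier $k$, and those in $(U_k,V_k]$ *move* to tier $k+1$.

(b) If nobody moves from an old tier $k$, then $U_j=V_j$ for all $j>k$, and the number of tiers is unchanged.

(c) If nobody stays in an old tier $k$, then $U_{j+1}=V_j$ for all $j\ge k$, and the number of tiers rises by one.

An old tier is *split* if some of its members stay and some move. By (b) and (c), the split tiers are the tiers $1,\dots,\Gamma$ for some $\Gamma\ge0$. On the bail-in side, Lemma 3.1 shows that banks that stay sell weakly less than before, and banks that move sell weakly more.

## 4 Characterization of Cascades

### 4.1 Definitions

Define

$$m(t)=\sqrt{2\mu_1f(t)G(t)},\qquad \lambda(t)=\frac{\mu_1f(t)}{m(t)}=\frac{m(t)}{2G(t)},\qquad \sigma^2(t)=\frac{\mu_2f(t)}{m(t)^2}=\frac{\mu_2}{2\mu_1G(t)}.$$

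A tier at depth $t$ holds assets of about $\sqrt n\,m(t)$ and has width about $1/(\sqrt n\,\lambda(t))$.

Fix $a>0$ and $s\in(0,b)$. The entrant has size $a$. Its depth $\tilde s$ is uniform on $[s,s+n^{-1/4}]$ and independent of the incumbents. This window shrinks to a point but contains many tiers, so it only randomizes the entrant's position within its tier. Let $Z_k$ be the number of banks that move from tier $k$. Define $p_n$, $t_k$ and $\tau_k$ by

$$p_n=\frac{a}{2\sqrt n\,m(s)},\qquad \sqrt n\int_s^{t_k}\lambda=k-1,\qquad \tau_k=\int_s^{t_k}\sigma^2 .$$

Recall that $\Theta(\tau)=2\sum_{j\ge1}(4j-1)e^{-j(2j-1)\tau}$.

### 4.2 Cascade Theorem

**Theorem 4.1.** *Critical Cascade Theorem.* Under Assumption 2.1, the following hold as $n\to\infty$.

1. *Criticality.* The sequence $(Z_1,Z_2,\dots)$ converges in finite-dimensional distributions to a Galton–Watson process. The first generation is Poisson with random mean $a\xi/\mu_1$, where $\xi$ is uniform on $[0,1]$. The offspring law is Poisson with random mean $A/\mu_1$, where $A\sim\nu$. In particular, the mean number of offspring is one.

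2. *Reach.* If $k=k_n\to\infty$ and $\limsup t_k<b$, then
$$P(\Gamma\ge k)\sim p_n\,\Theta(\tau_k).$$
In particular, $P(\Gamma\ge k)\sim a\mu_1/(\mu_2k)$ if also $k=o(\sqrt n)$. For fixed $t\in(s,b)$, the probability that every tier from the entrant's to the one at depth $t$ is split is asymptotic to $p_n\Theta\big(\int_s^t\sigma^2\big)$.

3. *Size of the cut.* Suppose $t_k\to t\in(s,b)$. Conditionally on $\Gamma\ge k$, the share of the assets of tier $k$ that moves converges in law to a random variable with values in the open interval $(0,1)$.

4. *Averages.* We have
$$E\Gamma\sim\frac{a\mu_1}{2\mu_2}\ln n,\qquad E\sum_kZ_k\sim n\,p_n\int_s^bf,\qquad P(\text{the number of tiers rises})\sim p_n .$$

Criticality has a simple explanation. A displaced bank of size $A$ becomes the most extreme member of the next tier. If that tier has width $\ell$, the bank trades about $A\ell$ there. The tier's total trade is nearly fixed by its price, so its boundary retreats by $A\ell$ divided by its assets $n\mu_1f\ell$. The width cancels, and the abandoned interval holds $A/\mu_1$ banks on average.

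Parts 2 and 3 say that, with probability of order $n^{-1/2}$, one bank changes the tier-mates of a positive fraction of the market, and that the cuts it makes far away are substantial. The distance $\int_s^t\sigma^2$ does not depend on the density of leverage ratios. It is proportional to the illiquidity $\beta$ and to the asset-weighted mean size $\mu_2/\mu_1$.

### 4.3 Example

Let all banks, including the entrant, have the same size. The entrant leaves its tier intact with limiting probability $\int_0^1e^{-\xi}d\xi=1-1/e$. This is the case covered by Proposition 5.2 of WYW. With limiting probability $1/e$ it starts a cascade. The probability of splitting at least $k$ tiers is asymptotic to $1/k$ for $1\ll k\ll\sqrt n$. The mean number of split tiers is asymptotic to $\frac12\ln n$.

### 4.4 Interpretation of Assumptions

The condition $0<b<\bar u$ says that some leverage ratios fall short of the requirement and some do not. The condition $b<1$ on the bail-in side holds whenever $\varepsilon\le\theta_-$, that is, whenever the shock cannot exhaust a bank's equity. Keeping $\beta$ fixed follows WYW, whose clusters face the same price impact whatever their size. The Poisson assumption lets us reveal the banks in order of depth and treat depth as time.

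### 4.5 Proof Outline

An ordinary diffusion limit cannot give part 2. The old and new boundaries start a fraction of order $n^{-1/2}$ of a tier apart, so in that limit they coincide. An accumulated bias of order $n^{-1/2}$ would also change the constant.

We therefore construct a *phase*, which interpolates the tier index and whose drift is deterministic up to $O(1/n)$ (Lemma B.1). The difference $X$ between the new and old phases is then almost a martingale. Its variance over one tier is proportional to $X(1-X)$, with an error that is small relative to $X$ even when only one bank is displaced (Lemma B.2). This is the variance of a neutral gene frequency. Cases (b) and (c) of Lemma 3.2 correspond to loss and fixation of the gene. Duality with Kingman's coalescent gives the moments of $X$, and an extinction bound (Lemma B.3) turns them into the probability that neither case has occurred.

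## 5 Shocks and Homophily Transitions

### 5.1 Sensitivity to the Shock

Keep the banks fixed and change the shock so that $b$ becomes $b+\delta_n$, where $0<\delta_n\to0$. Draw a bank from the old side with probability proportional to its assets. Draw a second bank from the same old tier in the same way, with replacement. The *turnover* $\mathcal T_n$ is the probability, given the population, that the two are in different new tiers.

Let $q(y)=\{y\}(1-\{y\})$, where $\{y\}$ is the fractional part of $y$, and let $\kappa=\lambda|G'|/(2G)$.

**Theorem 5.1.** *Shock Threshold Theorem.* Let Assumption 2.1 hold.

1. If $\sqrt n\,\delta_n\to\delta\in[0,\infty)$, then $\mathcal T_n$ converges in law to $2\int_0^bq(Y_t)f(t)\,dt\big/\int_0^bf$. Here $Y$ is the solution on $[0,b)$ of
$$dY_t=\delta\,\kappa(t)\,dt+\sigma(t)\sqrt{q(Y_t)}\,dW_t,\qquad Y_0=0, \tag{5.1}$$
with $W$ a Brownian motion. The limit is zero if $\delta=0$ and almost surely positive if $\delta>0$.

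2. If $\sqrt n\,\delta_n\to\infty$, then $\mathcal T_n\to1/3$ in probability.

The value $1/3$ is the turnover obtained by cutting each tier at a uniformly random point.

### 5.2 Number of Transitions

Theorem 4.1 of WYW describes the successive shocks at which the maximal cluster loses a member. The next result counts the transitions of a whole side.

**Theorem 5.2.** *Transition Count Theorem.* Let Assumption 2.1 hold for every $b\in[b_0,b_1]$, where $b_0<b_1$. Let $\mathcal N$ be the number of values $b\in(b_0,b_1)$ at which the hierarchy of the side changes. Then

$$E\mathcal N\sim\tfrac12\,n\ln n\int_{b_0}^{b_1}f .$$

On average, $n\int_{b_0}^{b_1}f$ banks cross the regulatory threshold in this range. The factor $\frac12\ln n$ is the same for all markets that satisfy the assumption.

## 6 Conclusion

In large random markets, the hierarchy of WYW neither damps nor amplifies a disturbance on average. Most entrants affect only a few tiers, but the number of split tiers has a tail of order $1/k$ that extends to the scale of the market. Predicting who clusters with whom requires knowing the shock to within $o(n^{-1/2})$.

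These results compare final hierarchies and do not describe the path of the perfection dynamics. The proofs use one industry, a Poisson population and bounded sizes. We make no claim about overlapping portfolios or heavy-tailed sizes.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Put $d=1-e^{-\beta\sum_{j\in S}x^j}$ and $g(d)=-\beta^{-1}\ln(1-d)$. System (2.1) becomes

$$x^i=A_i(L^i-d),\qquad \sum_{j\in S}A_j(L^j-d)=g(d).$$

Since $g$ is an increasing bijection from $(-\infty,1)$ to $\mathbb R$, there is a unique root $d_S$. Adding a bank $j$ with $L^j\ne d_S$ moves the root toward $L^j$ without reaching it. So the trade of an added bank has the sign of $L^j-d_S$. If that sign is negative, the root falls and the members' trades rise.

Hence $S$ is a maximal bail-in cluster of a set $\mathcal P$ exactly when $S=\{j\in\mathcal P:L^j\ge d_S\}$. Equivalently, $S$ is this level set at the unique root of $\sum_{j\in\mathcal P}A_j(L^j-d)_+=g(d)$. Let $\mathcal P$ be the banks with depth in $(r,b)$ and substitute $d=b-t$. The equation becomes $Q(r,t)=G(t)$, and its root is below $b$ exactly when $\mathcal P$ is non-empty.

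On the bailout side, the same argument gives $\sum_{j\in\mathcal P}A_j(d-L^j)_+=-g(d)$, and we substitute $d=t-b$. Induction on $k$ completes the proof. ∎

### A.2 Proof of Lemma 3.2

The equations for the boundaries before $\tilde s$ do not involve the entrant. The boundary $U_1$ solves

$$Q(V_0,t)+a(t-\tilde s)_+=G(t), \tag{A.1}$$

so $V_0<\tilde s\le U_1\le V_1$. From then on, both sequences are iterates of $F$. This map is non-decreasing because $Q(r,t)$ is non-increasing in $r$. Applying it repeatedly to $V_0\le U_1\le V_1$ gives (a).

If $(r,r']$ contains no incumbent, then $F(r)=F(r')$. Applying this to $(U_k,V_k]$ gives (b), and applying it to $(V_{k-1},U_k]$ gives (c). ∎

## B The Phase of a Hierarchy

### B.1 Preliminaries

Write $N=\sqrt n$ and $\rho=N^{-1/6}$, and fix a horizon $t^*<b$. Constants may depend on the primitives, on $a$ and on $t^*$. A quantity is *negligible* if it is $O(N^{-r})$ for every $r$, and an event is negligible if its probability is.

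Let $(\mathcal F_t)$ be the usual filtration generated by $\tilde s$ and the banks of depth at most $t$. Let $\tilde\Pi$ be the compensated Poisson measure of the incumbents. Suppose $\mathcal M$ is the integral against $\tilde\Pi$ of a predictable integrand bounded by $\gamma$, and let $\langle\mathcal M\rangle$ be its predictable variation. Kunita's inequality (Applebaum, 2009, Theorem 4.4.23) gives, for $r\ge2$,

$$E|\mathcal M|^r\le C_r\,E\big[\langle\mathcal M\rangle^{r/2}+\gamma^{r-2}\langle\mathcal M\rangle\big]. \tag{B.1}$$

The same holds conditionally on the past at a stopping time where the integral starts.

Let $\Omega$ be the event that every interval $I\subset[0,\bar u]$ satisfies

$$\Big|M(I)-n\mu_1\int_If\Big|\le\big(\sqrt{n|I|}+\ln n\big)\ln n. \tag{B.2}$$

Its complement is negligible. Indeed, Bernstein's inequality gives a quarter of this bound for a given interval with failure probability at most $2e^{-c(\ln n)^2}$. We take a union bound over intervals with endpoints on a grid of mesh $1/n$, and sandwich the other intervals.

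Let $\zeta$ be the minimum of $t^*$ and the infimum of the $t$ for which (B.2) fails for some $I\subset[0,t]$. It is a stopping time, and $\zeta=t^*$ on $\Omega$. Inside $[0,\zeta]$, (B.2) holds up to an additive constant, with or without the entrant.

For a tier that opens at $r$ and has not closed before $t$, define

$$y_t=\frac{M(r,t]}{Nm(t)},\qquad v_t=\frac{Q(r,t)}{G(t)},\qquad z_t=N\lambda(t)(t-r).$$

We call $(y_t,v_t)$ the *state* of the tier. The tier closes when $v_t$ reaches $1$. Put

$$\psi(y,v)=1+y-\sqrt{1+y^2-v}=\frac{2y+v}{1+y+\sqrt{1+y^2-v}}.$$

Since $Q(r,t)=\int_r^tM(r,w]\,dw$, (B.2) gives, for $t\le\zeta$,

$$y_t=z_t+O(\rho^2),\quad v_t=z_t^2+O(\rho^2),\quad \psi=z_t+O(\rho^2),\quad \partial_y\psi=1-z_t+O(\rho^2). \tag{B.3}$$

These estimates hold at first while $z_t\le2$. They force the tier to close at $z_t=1+O(\rho^2)$, so they hold throughout the tier. In particular, up to $\zeta$ the state stays in the compact set

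$$\mathcal S=\{0\le y\le2,\ 0\le v\le1,\ |y^2-v|\le1/2\}.$$

Within a tier, the state has the generator

$$\mathcal LH=\partial_tH-\frac{m'}my\,\partial_yH+\Big(2N\lambda y-\frac{G'}Gv\Big)\partial_vH+N^2f\int\Big[H\Big(t,y+\frac A{Nm},v\Big)-H(t,y,v)\Big]\nu(dA).$$

**Lemma B.1.** There are smooth functions $\chi_1,\chi_2$ of $(t,y,v)$ and $\omega_0,\omega_1$ of $t$, not depending on $N$, such that $H=\psi+\chi_1/N+\chi_2/N^2$ has the following properties on $[0,t^*]\times\mathcal S$.

(a) $\mathcal LH=\omega(t)+O(N^{-2})$, where $\omega=N\lambda+\omega_0+\omega_1/N$.

(b) $H=\psi\,(1+O(1/N))$ and $1-H=(1-\psi)(1+O(1/N))$.

All these functions also depend smoothly on $b$.

**Proof.** Taylor expansion of the last term of $\mathcal L$ gives $\mathcal L=N\lambda D+\mathcal L_0+N^{-1}\mathcal L_1+O(N^{-2})$ on smooth functions, where

$$D=\partial_y+2y\,\partial_v,\qquad \mathcal L_0=\partial_t-\frac{m'}my\,\partial_y-\frac{G'}Gv\,\partial_v+\frac{\sigma^2}2\partial_y^2,\qquad \mathcal L_1=\frac{\mu_3f}{6m^3}\partial_y^3 .$$

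Put $e=y^2-v$. Then $De=0$ and $Dy=1$, so $D\psi=1$. For a smooth function $\phi(t,y,v)$ on $\{e>-1\}$, define

$$\bar\phi(t)=\int_0^1\phi(t,w,w^2)\,dw,\qquad \mathcal I\phi=\frac1{\lambda(t)}\int_y^{\sqrt{1+e}}\big[\phi(t,w,w^2-e)-\bar\phi(t)\big]dw .$$

The function $\mathcal I\phi$ is smooth on the same set, and $\lambda D\mathcal I\phi=\bar\phi-\phi$. Take

$$\phi_0=\mathcal L_0\psi,\qquad \chi_1=\mathcal I\phi_0,\qquad \phi_1=\mathcal L_0\chi_1+\mathcal L_1\psi,\qquad \chi_2=\mathcal I\phi_1 .$$

Collecting powers of $N$ gives (a), with $\omega_i=\bar\phi_i$.

The range of integration in $\mathcal I\phi$ has length $1-\psi$, so $\mathcal I\phi=O(1-\psi)$ on $\mathcal S$. Also $\mathcal I\phi$ vanishes at $y=v=0$, so $\mathcal I\phi=O(y+v)=O(\psi)$ on $\mathcal S$. This gives (b). Every step preserves smoothness in $b$. ∎

By (b), for large $N$ the function $H$ takes values in $[0,1]$ on $\mathcal S$. It equals $0$ when a tier opens and $1$ when it closes. The *phase* $\Psi_t$ of a sequence of boundaries is the number of tiers it has closed by $t$, plus $H(t,y_t,v_t)$ for its open tier. The phase does not jump when a tier closes. Hence, for $t\le\zeta$,

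$$d\Psi_t=\big(\omega(t)+O(N^{-2})\big)dt+\int J_t(A)\,\tilde\Pi(dt,dA), \tag{B.4}$$

where, by (B.3),

$$J_t(A)=H\Big(t,y_{t-}+\frac A{Nm},v_{t-}\Big)-H(t,y_{t-},v_{t-})=\frac A{Nm(t)}\big(1-z_{t-}+O(\rho^2)\big). \tag{B.5}$$

### B.2 Crossing One Tier

Let $U\le V\le F(U)$ be stopping times. If $V\le\zeta$, define the *offset* $X(U,V)$ as the value of $H$ at depth $V$ for the tier opened at $U$. Otherwise put $X(U,V)=0$.

When $V\le\zeta$, the offset is zero exactly when $(U,V]$ contains no bank. A positive offset is at least $c/N$, because sizes are bounded below. By (B.3),

$$X(U,V)=N\lambda(V)(V-U)+O(\rho^2)\qquad\text{if }V\le\zeta. \tag{B.6}$$

**Lemma B.2.** Suppose that $F(V)\le t^*$ on $\Omega$. Put $X=X(U,V)$, $X^+=X(F(U),F(V))$, $\Delta=X^+-X$ and $h=\sigma^2(V)/(N\lambda(V))$.

(a) On $\Omega$,
$$X=(1+O(\rho))\frac{M(U,V]}{Nm(V)},\qquad N\lambda(V)\big(F(V)-F(U)\big)=(1+O(\rho))X .$$

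(b) Outside a negligible event,
$$E[\Delta\mid\mathcal F_V]=O(X/N^2),\quad E[\Delta^2\mid\mathcal F_V]=hX\big(1-X+O(\rho)\big),\quad E[\Delta^4\mid\mathcal F_V]=O(X^2/N^2).$$

All bounds are uniform in $U$ and $V$.

**Proof.** If $X=0$, then either $F(U)=F(V)$ or $V>\zeta$. In both cases $X^+=0$ and there is nothing to prove. So assume $X\ge c/N$.

*Proof of (a).* Let $(y,v)$ be the state at $V$ of the tier opened at $U$. If $y\ge\rho$, both claims follow from (B.3), since then $O(\rho^2)=O(\rho y)$.

Suppose $y<\rho$. Then $V-U=O(\rho/N)$, so $v\le M(U,V]\,(V-U)/G(V)=O(\rho y)$. The second formula for $\psi$ gives $X=(1+O(\rho))y$. Subtracting the equations that define $F(U)$ and $F(V)$ gives

$$\int_{(U,V]}(F(U)-u)\,M(du)=\int_{F(U)}^{F(V)}\big(M(V,t]-G'(t)\big)dt. \tag{B.7}$$

The integrand on the left is $(1+O(\rho))/(N\lambda(V))$, and the integrand on the right is $(1+O(\rho))Nm(V)$. This proves the second claim.

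*Proof of (b).* Let $\Psi^U$ and $\Psi^V$ be the phases of the sequences of iterates of $U$ and of $V$. Their difference equals $X$ at depth $V$ and $X^+$ at depth $F(V)$. The term $\omega$ in (B.4) cancels. So on $\Omega$,

$$\Delta=\mathcal M+O(N^{-3}),$$

where $\mathcal M$ is the integral of $J^U-J^V$ against $\tilde\Pi$ over $(V,F(V)\wedge\zeta]$. We compute $\langle\mathcal M\rangle$ on $\Omega$ in two pieces.

The interval $(V,F(U)]$ has length $(1-X+O(\rho^2))/(N\lambda)$. On it, (B.5) and (B.6) give $J^U-J^V=\frac A{Nm}(-X+O(\rho^2))$. The two states differ only through the banks in $(U,V]$, hence by $O(X)$. Since $\partial_yH$ is Lipschitz near $\mathcal S$, we also have $J^U-J^V=O(X/N)$. Together these give

$$(J^U-J^V)^2=\frac{A^2}{N^2m^2}\big(X^2+O(\rho^2X)\big).$$

The interval $(F(U),F(V)]$ has length $(1+O(\rho))X/(N\lambda)$ by (a). On it, $J^U-J^V=\frac A{Nm}(1-X+O(\rho^2))$.

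Integrating the squares against $N^2f\,dt\,\nu(dA)$ yields

$$\langle\mathcal M\rangle=h\big[X^2(1-X)+X(1-X)^2+O(\rho X)\big]=hX\big(1-X+O(\rho)\big)\quad\text{on }\Omega.$$

Everywhere, $|\Delta|\le1$, $\langle\mathcal M\rangle=O(1)$ and the integrand is $O(1/N)$. By (B.1), $\mathcal M$ has bounded conditional moments of every order. By Markov's inequality, $P(\Omega^c\mid\mathcal F_V)\le N^{-20}$ outside a negligible event. By the Cauchy–Schwarz inequality, $\Omega^c$ then contributes $O(N^{-10})$ to each moment under consideration.

The three estimates now follow from $E[\mathcal M\mid\mathcal F_V]=0$, the formula for $\langle\mathcal M\rangle$, and (B.1) with $r=4$. The bound $X\ge c/N$ absorbs the remaining errors. ∎

### B.3 Extinction

**Lemma B.3.** Let $X_i=X(F^i(U),F^i(V))$, let $j\ge1$, and suppose that $F^j(V)\le t^*$ on $\Omega$. Then, up to a negligible term,

$$P(X_j>0)\le E\min\{1,\,CNX_0/j\}.$$

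**Proof.** Consider one step, in the notation of Lemma B.2, with expectations conditional on $\mathcal F_V$. Suppose $X\le1/2$. Hölder's inequality $E\Delta^2\le(E|\Delta|)^{2/3}(E\Delta^4)^{1/3}$ gives $E|\Delta|\ge c\sqrt{X/N}$. Since $E\Delta=O(X/N^2)$, the negative part of $\Delta$ satisfies $E\Delta_-^2\ge c_0X/N$ for some $c_0>0$.

Let $\varphi(x)=1-(1-x)_+^2$ for $x\ge0$. This function is concave, with $0\le\varphi'\le2$. For $x<1$ and $d\ge-x$,

$$\varphi(x+d)\le\varphi(x)+\varphi'(x)d-d_-^2 .$$

Put $\alpha_i=C_1N/(i+1)$. The hypothesis forces $j=O(N)$, so for large $C_1$ we have $\alpha_i\ge2$ for all $i\le j$. We claim that, for $i<j$,

$$E\varphi(\alpha_iX^+)\le\varphi(\alpha_{i+1}X).$$

This is trivial if $\alpha_{i+1}X\ge1$. Otherwise $X\le1/2$. We have

$$\varphi(\alpha_iX^+)\le\varphi(\alpha_{i+1}X^+)+2(\alpha_i-\alpha_{i+1})X^+,\qquad \alpha_i-\alpha_{i+1}\le\frac{2\alpha_{i+1}^2}{C_1N}.$$

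Since $EX^+\le2X$, it follows that

$$E\varphi(\alpha_iX^+)\le\varphi(\alpha_{i+1}X)+\frac{\alpha_{i+1}^2X}N\Big(O(1/N)-c_0+\frac8{C_1}\Big).$$

This proves the claim for large $C_1$ and $N$.

A positive offset is at least $c/N$, so for large $C_1$ we also have $\varphi(\alpha_0X_j)=1_{\{X_j>0\}}$. Iterating the claim gives $P(X_j>0)\le E\varphi(\alpha_jX_0)$ up to a negligible term. Finally, $\varphi(x)\le\min\{1,2x\}$. ∎

## C Proof of Theorem 4.1

Choose $t^*<b$ larger than $s$ and than $\limsup t_k$. Put

$$X_k=X(U_k,V_k)\quad(k\ge1),\qquad \hat X_k=X(V_{k-1},U_k)\quad(k\ge2).$$

By Lemma 3.2(a), Appendix B applies to both sequences. On $\Omega$, someone moves from tier $k$ exactly when $X_k>0$, and nobody stays exactly when $\hat X_k=0$. In the latter case $V_k=F(U_k)$, so $X_k=1$. From now on we omit negligible terms. Thus

$$P(\Gamma\ge k)=P(X_k>0)-P(\hat X_k=0). \tag{C.1}$$

On $\Omega$, the integral of $N\lambda$ over each tier is $1+O(\rho^2)$, so $V_k=t_k+O(\rho^2)$. In the step from $X_i$ to $X_{i+1}$ we may therefore replace $h$ in Lemma B.2 by $h_i=\tau_{i+1}-\tau_i$. Note also that $k\asymp N\tau_k$ for $k\ge2$.

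### C.1 The Entrant's Tier and Part 1

Let $\xi_n=1-z_{\tilde s}$, computed in the old hierarchy. On $\Omega$, all but a vanishing fraction of the entrant's window consists of whole tiers. So $\xi_n$ converges in law to the uniform distribution on $[0,1]$.

Subtracting the equation for $V_1$ from (A.1) gives

$$a(U_1-\tilde s)=\int_{U_1}^{V_1}\big(M(V_0,t]-G'(t)\big)dt .$$

Together with (B.3) and Lemma B.2(a), this shows that on $\Omega$, for fixed $k$,

$$nf(s)(V_1-U_1)=\frac{a\xi_n}{\mu_1}+o(1),\qquad nf(s)(V_{k+1}-U_{k+1})=(1+o(1))\frac{M(U_k,V_k]}{\mu_1}. \tag{C.2}$$

The leading terms are $\mathcal F_{U_1}$-measurable and $\mathcal F_{U_{k+1}}$-measurable, respectively. After each of these stopping times, the banks form a fresh Poisson process. By induction on $k$, the leading terms are tight, and with probability tending to one the error terms add or remove no bank.

In the limit, therefore, $Z_1$ is Poisson with mean $a\xi/\mu_1$. Given the past, $Z_{k+1}$ is Poisson with mean equal to the assets of the previous movers divided by $\mu_1$. The sizes of the movers are independent with law $\nu$. This proves part 1.

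We also need the first two moments of $X_1$. The old and new phases agree before $\tilde s$. They differ by $J_{\tilde s}(a)=\frac a{Nm(s)}(\xi_n+o(1))$ at $\tilde s$, and by $X_1$ at $V_1$. Between these depths both obey (B.4). So on $\Omega$,

$$X_1=J_{\tilde s}(a)+\mathcal M+O(N^{-3}),$$

where $\mathcal M$ is a martingale increment. On $(\tilde s,U_1]$ the two states differ by $O(1/N)$, and $V_1-U_1=O(N^{-2})$ by (C.2). Hence $\langle\mathcal M\rangle=O(N^{-2})$ on $\Omega$. It follows that $EX_1\sim p_n$ and $EX_1^2=O(N^{-2})$. Summing Lemma B.2(b) gives, uniformly for $i\le k$ and $k\ge2$,

$$EX_i\sim p_n,\qquad EX_i^2=O(p_n\tau_k). \tag{C.3}$$

### C.2 Duality

Let $R_\tau$ be the number of blocks of Kingman's coalescent. It is the Markov chain that jumps from $i$ to $i-1$ at rate $\binom i2$. Started from $j$, it satisfies (Tavaré, 1984)

$$E_jR_\tau=\sum_{i=1}^j(2i-1)e^{-\binom i2\tau}c_{ij},\qquad P_j(R_\tau=1)=\sum_{i=1}^j(-1)^{i-1}(2i-1)e^{-\binom i2\tau}c_{ij},$$

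where $c_{ij}=\prod_{l=0}^{i-1}\frac{j-l}{j+l}$. Let $\Theta_0(\tau)$ and $\Theta_1(\tau)$ be the limits of these two sums as $j\to\infty$. Then $\Theta=\Theta_0-\Theta_1$. Since $1-i^2/j\le c_{ij}\le1$, for bounded $\tau$ we have

$$E_jR_\tau=\Theta_0(\tau)+O\Big(\frac1{j\tau^2}\Big),\qquad P_j(R_\tau=1)=\Theta_1(\tau)+O\Big(\frac1{j\tau^2}\Big). \tag{C.4}$$

A Riemann sum shows that $\tau\Theta_0(\tau)\to2$ as $\tau\to0$, and clearly $0\le\Theta_1\le1$. So $\tau\Theta_0(\tau)$ and $\tau\Theta(\tau)$ extend to continuous positive functions on $[0,\infty)$, both equal to $2$ at zero.

**Lemma C.1.** If $k\to\infty$, $\limsup t_k<b$ and $1\le j=O(1/\tau_k)$, then

$$E[1-(1-X_k)^j]=p_nE_jR_{\tau_k}+o(p_n/\tau_k),\qquad EX_k^j=p_nP_j(R_{\tau_k}=1)+o(p_n/\tau_k).$$

**Proof.** Let $\phi_i(x)$ denote either the family $x^i$ or the family $1-(1-x)^i$, and let $\mathcal A=\frac12x(1-x)\partial_x^2$. In both cases $\mathcal A\phi_i=\binom i2(\phi_{i-1}-\phi_i)$. Hence $w(\tau,x)=E_j\phi_{R_\tau}(x)$ solves $\partial_\tau w=\mathcal Aw$.

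On $[0,1]$ we have $|\partial_x^rw|\le j^r$. Since $x(1-x)|\phi_i''''(x)|\le Ci^3$, we also have $|\partial_\tau^2w|=|\mathcal A^2w|\le Cj^3x$. Expand $w$ to second order in $x$ and to first order in $\tau$, and apply Lemma B.2(b). The terms $h_i\mathcal Aw$ and $h_i\partial_\tau w$ cancel, leaving

$$E\big[w(\tau_k-\tau_{i+1},X_{i+1})\mid\mathcal F_{V_i}\big]-w(\tau_k-\tau_i,X_i)=O\Big(j^2\rho\frac{X_i}N+j^3\Big(\frac{X_i}N\Big)^{3/2}\Big).$$

Here the remainder in $\tau$, which is $O(j^3X_i/N^2)$, is absorbed because $X_i$ is zero or at least $c/N$.

By (C.3) and the Cauchy–Schwarz inequality, $EX_i^{3/2}=O(p_n\sqrt{\tau_k})$. The expected errors over $i<k$ therefore sum to

$$\frac{p_n}{\tau_k}\,O\big((j\tau_k)^2\rho+(j\tau_k)^3k^{-1/2}\big)=o(p_n/\tau_k).$$

Since $\tau_1=0$, we obtain $E\phi_j(X_k)=Ew(\tau_k,X_1)+o(p_n/\tau_k)$. Finally,

$$Ew(\tau_k,X_1)=\partial_xw(\tau_k,0)\,EX_1+O(j^2/N^2),$$

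and $j^2/N^2=o(p_n/\tau_k)$. The derivative $\partial_xw(\tau_k,0)$ equals $P_j(R_{\tau_k}=1)$ for the first family and $E_jR_{\tau_k}$ for the second. ∎

### C.3 Proof of Part 2

We first show that

$$P(X_k>0)=p_n\Theta_0(\tau_k)+o(p_n/\tau_k). \tag{C.5}$$

Take $j=\lceil\Lambda/\tau_k\rceil$ with $\Lambda$ fixed. Since $P(X_k>0)\ge E[1-(1-X_k)^j]$, the lower bound follows from Lemma C.1 and (C.4) on letting $\Lambda\to\infty$.

For the upper bound, fix $\eta\in(0,1/2)$ and put $k'=\lceil(1-\eta)k\rceil$. Lemma B.3 gives $P(X_k>0)\le E\min\{1,BX_{k'}\}$ with $B=C/(\eta\tau_k)$. By concavity,

$$1-(1-x)^j\ge1-e^{-jx}\ge(1-e^{-j/B})\min\{1,Bx\}.$$

Lemma C.1, applied at $k'$, now yields

$$P(X_k>0)\le\frac{p_n\Theta_0(\tau_{k'})+o(p_n/\tau_k)}{1-e^{-\eta\Lambda/C}} .$$

Let $n\to\infty$, then $\Lambda\to\infty$, then $\eta\to0$. Since $\tau_{k'}/\tau_k=1-O(\eta)$ and $\tau\Theta_0(\tau)$ is uniformly continuous on bounded sets, (C.5) follows.

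Next we show that

$$P(\hat X_k=0)=p_n\Theta_1(\tau_k)+o(p_n/\tau_k). \tag{C.6}$$

By passing to subsequences, we may assume $\tau_k\to\tau$. For every $j$ we have $P(\hat X_k=0)\le EX_k^j$. If $\tau=0$, take $j=1$: both $P(\hat X_k=0)$ and $p_n\Theta_1(\tau_k)$ are $O(p_n)$, which proves (C.6). If $\tau>0$, Lemma C.1 with $j$ fixed and then $j\to\infty$ gives the upper bound.

For the lower bound when $\tau>0$, apply Lemma B.3 to the pair $(V_{k'-1},U_{k'})$. It gives

$$P(\hat X_k=0)\ge E(1-B\hat X_{k'})_+,$$

where $B\ge1$ can now be taken to depend on $\eta$ but not on $n$. By (B.6), $\hat X_{k'}=1-X_{k'}+O(\rho^2)$ on $\Omega$. With $\gamma=\eta/(2B)$, for large $n$ we get

$$P(\hat X_k=0)\ge(1-\eta)P(X_{k'}>1-\gamma)\ge(1-\eta)\,E\big[X_{k'}^j-(1-\gamma)^{j-1}X_{k'}\big].$$

Divide by $p_n$ and use Lemma C.1 and (C.3). Letting $n\to\infty$, then $j\to\infty$, then $\eta\to0$ proves (C.6).

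Since $\Theta(\tau_k)\asymp1/\tau_k$, equations (C.1), (C.5) and (C.6) give $P(\Gamma\ge k)\sim p_n\Theta(\tau_k)$. If $k=o(N)$, then $\tau_k\sim k\sigma^2(s)/(N\lambda(s))\to0$, and

$$p_n\Theta(\tau_k)\sim\frac{2p_n}{\tau_k}\sim\frac{a\lambda(s)}{k\,m(s)\sigma^2(s)}=\frac{a\mu_1}{\mu_2k}.$$

On $\Omega$, the index of the tier at a fixed depth $t$ lies between two deterministic indices $k_\pm$ with $t_{k_\pm}\to t$. This gives the last assertion of part 2. ∎

### C.4 Proof of Part 3

On $\Omega$, the share that moves is $X_k+o(1)$, by (B.3). Off the event $\{\Gamma\ge k\}$, either $X_k=0$, or $\hat X_k=0$ and $X_k=1$. Let $\tau=\int_s^t\sigma^2$. Lemma C.1 and (C.6) give, for fixed $j$,

$$E[X_k^j\mid\Gamma\ge k]\to\frac{P_j(R_\tau=1)-\Theta_1(\tau)}{\Theta(\tau)},\qquad E[1-(1-X_k)^j\mid\Gamma\ge k]\to\frac{E_jR_\tau-\Theta_1(\tau)}{\Theta(\tau)} .$$

Convergence of moments on $[0,1]$ implies convergence in law. As $j\to\infty$, the first limit tends to $0$ and the second tends to $1$. So the limit law has no atom at $1$ or at $0$. ∎

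### C.5 Proof of Part 4

*Split tiers.* Let $M_k$ be the assets of the tier $(T_{k-1},T_k]$. We have $c(b-T_k)\le G(T_k)\le M_k(T_k-T_{k-1})$, and $M_k$ is bounded below. Hence

$$\frac1{M_k}\le C\ln\frac{b-T_{k-1}}{b-T_k}. \tag{C.7}$$

Over the tiers with $T_k\le b-1/N$, this gives $\sum1/M_k=O(\ln N)$, while $\sum M_k=O(N^2)$ on $\Omega$. By the Cauchy–Schwarz inequality there are $O(N\sqrt{\ln N})$ such tiers. All but one of the other tiers consist of banks deeper than $b-1/N$, and on $\Omega$ there are $O(N)$ such banks on the side. So $\Gamma=O(N\sqrt{\ln N})$ on $\Omega$. The contribution of $\Omega^c$ to $E\Gamma$ is negligible, since $\Gamma$ is at most the number of banks.

Let $k_*$ be the last index with $t_{k_*}\le(s+b)/2$. Part 2 holds along every admissible sequence, so it holds uniformly for $\sqrt{\ln n}\le k\le k_*$. Split $E\Gamma=\sum_kP(\Gamma\ge k)$ into four ranges.

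- The terms with $k<\sqrt{\ln n}$ contribute at most $\sqrt{\ln n}$.
- The terms with $\sqrt{\ln n}\le k\le N/\ln n$ contribute $(1+o(1))\frac{a\mu_1}{\mu_2}\ln N$.
- The terms with $N/\ln n<k\le k_*$ are $O(1/k)$ and contribute $O(\ln\ln n)$.
- The later terms are each $O(p_n)$. By the bound on $\Gamma$, they contribute $O(\sqrt{\ln n})$.

Since $\ln N=\frac12\ln n$, the first formula follows.

*Movers.* Fix $t\in(s,b)$, take $t^*>t$, and choose $k$ with $t_k\to t$. The interval $(U_i,V_i]$ is predictable, so $EZ_i=nE\int_{U_i}^{V_i}f$. We have $EZ_1=O(1)$ by (C.2). For $2\le i\le k$, Lemma B.2(a) and (C.3) give, uniformly,

$$EZ_i\sim\frac{n\,p_nf(t_i)}{N\lambda(t_i)} .$$

These terms sum to $(1+o(1))\,np_n\int_s^tf$. Later tiers have movers only if $X_k>0$, and those movers lie in $(V_k,b)$. Conditioning on $\mathcal F_{V_k}$ and using (C.5), their expected number is at most $(1+o(1))\,np_n\Theta_0(\tau_k)\int_t^bf$. Since $\Theta_0$ is decreasing, letting $t\uparrow b$ gives the second formula.

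*A new tier.* By Lemma 3.2(b) and (c), the probability that the number of tiers rises lies between $P(\hat X_k=0)$ and $P(X_k>0)$. As $t\uparrow b$ we have $\int_s^t\sigma^2\to\infty$, because $G(t)\asymp b-t$. Both $\Theta_0$ and $\Theta_1$ tend to $1$ at infinity. So (C.5) and (C.6) give the third formula. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

Fix $t^*<b$. Let $\Psi$ and $\Psi'$ be the phases of the hierarchies for $b$ and $b+\delta_n$, both started at depth $0$, and put $Y^n=\Psi-\Psi'$. Since $\partial_bG=|G'|$, we have $\partial_b\lambda=-\kappa$. By (B.4) and smoothness in $b$, for $t\le\zeta$,

$$dY^n_t=\big[N\delta_n(\kappa(t)+o(1))+O(N^{-2})\big]dt+d\mathcal M_t . \tag{D.1}$$

Here $\mathcal M$ is a martingale, stopped at $\zeta$, with jumps $O(1/N)$. By (B.3) and (B.5),

$$d\langle\mathcal M\rangle_t=\sigma^2(t)\big[(\{\Psi_t\}-\{\Psi'_t\})^2+o(1)\big]dt .$$

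By (B.3), across one old tier both phases are within $o(1)$ of linear functions of slope $N\lambda$. So $Y^n$ varies by $o(1)$ there, while $\{\Psi\}$ runs through $[0,1)$. For $y\in[0,1)$,

$$\int_0^1(z-\{z-y\})^2dz=(1-y)y^2+y(1-y)^2=q(y),$$

and both ends of this identity are periodic in $y$. Summing over tiers gives, uniformly for $t\le t^*$ on $\Omega$,

$$\langle\mathcal M\rangle_t=\int_0^t\sigma^2q(Y^n)+o(1). \tag{D.2}$$

The new boundaries are the depths at which $\Psi'$ reaches an integer. By (B.3), they divide the assets of an old tier in the proportions $\{Y^n\}$ and $1-\{Y^n\}$, up to $o(1)$. Two draws from that tier are therefore separated with probability $2q(Y^n)+o(1)$. Thus, on $\Omega$,

$$\Big|\mathcal T_n\int_0^bf-2\int_0^{t^*}q(Y^n)f\Big|\le\int_{t^*}^bf+o(1). \tag{D.3}$$

It suffices to find the limit of $\int_0^{t^*}q(Y^n)f$ and then let $t^*\uparrow b$.

*Proof of 1.* The drifts in (D.1) converge uniformly, and the predictable variations are uniformly Lipschitz. So the processes are tight (Jacod and Shiryaev, 2003, Theorem VI.4.13). Their limits are continuous because the jumps vanish. By (B.1), the martingales have bounded fourth moments, so the martingale properties of $\mathcal M$ and $\mathcal M^2-\langle\mathcal M\rangle$ pass to any limit. By (D.2), every limit of $Y^n$ is a weak solution of (5.1).

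A one-dimensional equation whose drift is Lipschitz and whose diffusion coefficient is $\frac12$-Hölder in the space variable has a unique solution (Yamada and Watanabe, 1971). This applies here because $q$ is Lipschitz. Hence $Y^n$ converges in law to $Y$ on $[0,t^*]$, and (D.3) gives the limit of $\mathcal T_n$.

If $\delta=0$, then $Y\equiv0$. Suppose $\delta>0$. On the event $\int_0^bq(Y)f=0$, the path $Y$ is continuous and integer-valued, hence zero. Its martingale part also vanishes on this event. This contradicts the positive drift, so the event has probability zero.

*Proof of 2.* Since $\int_0^1q=1/6$, there is a periodic function $\Phi$ with $\Phi'=q-1/6$. Expand the bounded process $\Phi(Y^n_t)f(t)/\kappa(t)$ using (D.1). The term from the derivative of $f/\kappa$ is bounded, and the martingale term is bounded in $L^2$. Since $\Phi'$ is Lipschitz, the jump corrections are at most a constant times the sum of the squared jumps of $\mathcal M$, which has bounded mean. Therefore

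$$N\delta_n\int_0^{t^*}(1+o(1))\big(q(Y^n_t)-\tfrac16\big)f(t)\,dt$$

is bounded in probability. Since $N\delta_n\to\infty$, we get $\int_0^{t^*}q(Y^n)f\to\frac16\int_0^{t^*}f$ in probability, and (D.3) completes the proof. ∎

### D.2 Proof of Theorem 5.2

Each boundary $T_k(b)$ with $k\ge1$ is strictly increasing in $b$, because $F(r)$ is non-decreasing in $r$ and strictly increasing in $b$. So the tier index of a bank on the side never rises with $b$, and there are finitely many transitions.

The transitions at which a bank joins the side number $O(n)$ on average. At any other value of $b$, the hierarchy changes exactly when some bank lies on a boundary. Indeed, such a bank was in a later tier just before. If there is no such bank, induction on $k$ shows that every tier is locally constant.

Whether a depth $u$ is a boundary depends only on the banks of depth less than $u$. Almost surely, no two banks lie on boundaries at the same $b$. To see this, note that a bank lies on a boundary for only finitely many $b$, determined without the deeper banks. At each of these values, a deeper bank lies on a boundary with probability zero.

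We count these transitions with the Mecke formula for Poisson processes, and then change variables from $u$ to $b$:

$$E\mathcal N+O(n)=n\int f(u)\,E\,\#\{(b,k):b_0<b<b_1,\ T_k(b)=u<b\}\,du=n\int_{b_0}^{b_1}E\Sigma(b)\,db,$$

where $\Sigma(b)=\sum_kf(T_k)\,\partial_bT_k$ and the sum runs over the tiers. Between transitions, differentiating $Q(T_{k-1},T_k)=G(T_k)$ gives

$$\partial_bT_k=\frac{|G'(T_k)|}{M_k+|G'(T_k)|}.$$

It remains to show that $E\Sigma(b)=(\frac12+o(1))f(b)\ln n$, uniformly in $b\in[b_0,b_1]$. Each term of $\Sigma$ is bounded, so $\Omega^c$ contributes a negligible amount. Put $x_*=(\ln n)^6/n$.

Consider a tier that opens at $r\le b-x_*$, and let $\ell=\sqrt{2G(r)/(n\mu_1f(r))}$. Then $n\ell\ge c(\ln n)^3$ and $\ell=o(b-r)$. On $\Omega$, (B.2) gives, uniformly for $0\le\alpha\le2$,

$$M(r,r+\alpha\ell]=n\mu_1f(r)\ell\,(\alpha+o(1)),\qquad Q(r,r+\alpha\ell)=G(r)(\alpha^2+o(1)).$$

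So the tier has width $(1+o(1))\ell$ and assets $(1+o(1))\,2G(r)/\ell$. Its term in $\Sigma$ is $1+o(1)$ times the integral of $f|G'|/(2G)$ over the tier. Since $|G'(t)|/G(t)=1/(b-t)+O(1)$, these tiers together contribute

$$(1+o(1))\int_0^{b-x_*}\frac{f|G'|}{2G}=\big(\tfrac12+o(1)\big)f(b)\ln n .$$

For the remaining tiers other than the last, the bound (C.7) telescopes. Let $x_{\min}$ be the distance from $b$ to the deepest bank of the side. These tiers contribute at most $C\ln_+(x_*/x_{\min})$. This has mean $O(\ln\ln n)$, because $P(x_{\min}\le x)\le Cnx$. The last tier contributes $O(1)$. ∎
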